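\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{A short proof of the tropical solution to constrained multicriteria problems of pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of rating alternatives from pairwise comparisons under several criteria, with bounds on the ratios of ratings and errors measured in the log-Chebyshev sense. N.~Krivulin described its max-ordering, lexicographic ordering and lexicographic max-ordering solutions in terms of tropical algebra, and found the best and worst differentiating vectors among them. We give a short self-contained proof of this result. The optimal value at each step is certified by multiplying inequalities around one closed walk. The solution set and both differentiating vectors then follow from a single extremal property of the columns of a Kleene star. The argument also shows that the lexicographic max-ordering procedure discards a criterion at every step, and determines exactly when a best differentiating vector exists.
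\end{abstract}

\section{Introduction}

Pairwise comparisons of alternatives are seldom consistent, so ratings have to be obtained from them by aggregation or approximation. The usual tools are the principal eigenvector \cite{Saaty} and the geometric mean \cite{Crawford}. Chebyshev approximation on the logarithmic scale is a third possibility. It leads to problems of tropical algebra, in which addition is the maximum \cite{Elsner,KS}, and it readily admits constraints on the ratings.

Krivulin \cite[Theorems 9--11]{K24} solved the constrained multicriteria approximation problem under three principles of optimality. In each case an explicit recurrence yields a matrix whose Kleene star generates all solutions. Two further formulas give the solutions that differentiate the alternatives most and least.

The proof in \cite{K24} has two parts. The first is the solution of a constrained problem with one objective, taken from \cite{K15}. That solution treats a linear inequality by means of the block-triangular normal form and an identity for the star of a sum. It then finds the optimal value by solving for a parameter, with the help of a binomial identity for traces. The second part maximizes and minimizes the Hilbert seminorm in two separate arguments \cite[Lemmas 7 and 8]{K24}, which refine results of \cite{KS}. Both pass to a vector of parameters and use residuation, and the minimization also needs an identity for conjugate transposes. The recent paper \cite{K26} relies on the same two lemmas.

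In this paper, we prove the three theorems together, starting from the definition of the matrix product. The proof is organized around one fact: \emph{column $j$ of the Kleene star of $\bm D$ is the least solution of $\bm D\bm x\leq\bm x$ with $x_j=1$}. This fact places every normalized solution between a column of the star and one fixed solution. Both seminorm problems are then settled by monotonicity, with no change of variables, residuation or calculus of conjugates. The formula for the optimal value is checked directly on closed walks, with no normal form, matrix identity or parameter to solve for.

The formulas are due to Krivulin, as is the merging of an objective and a constraint into one inequality. The tools are also known. Deleting closed subwalks gives the inequality of Carr\'e \cite{Carre}, and Lemma~\ref{L-star} with its short proof is standard \cite{Butkovic}. Columns of stars are viewed as least elements by Johnson and Kambites \cite{JK}. Lemma~\ref{L-step} uses the classical duality between cycle ratios and potentials (see, e.g., \cite{Lawler}); Parsons, Sergeev and Wang \cite[Appendix A]{PSW} use cycles of a mean-payoff game to reprove a related pseudolinear result. The worst differentiating vector is the canonical projection of the vector of ones, and such projections are known to minimize the Hilbert distance \cite{CGQ}. Our contribution is the reduction of the whole result to these few elementary steps, in particular to the two-sided bound of Lemma~\ref{L-bounds}. No cited result is used in the proofs.

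We keep the hypotheses of \cite{K24}, but two details of the statements need correction. An exponent printed as $1/n$ in Theorem~11 of that paper should be $1/k$. In addition, the hypotheses allow the generating matrix to have zero entries. In that case not every nonzero parameter gives a positive vector, and no best differentiating solution exists. We treat this case too; it does not arise for pairwise comparison matrices.

Section~\ref{S-problem} formulates the problem, and Section~\ref{S-prelim} introduces the algebra. Section~\ref{S-opt} contains the two optimization lemmas, from which the main theorem is obtained in Section~\ref{S-solution}. Examples follow in Section~\ref{S-examples} and final remarks in Section~\ref{S-conclusion}.

\section{Constrained Pairwise Comparison Problems}
\label{S-problem}

\subsection{Log-Chebyshev Approximation}

Let $n$ alternatives be compared under $m$ criteria. Criterion $l$ provides a positive matrix $\bm C_l=(c_{ij}^{(l)})$ with $c_{ij}^{(l)}c_{ji}^{(l)}=1$. For a positive vector of ratings $\bm x$, the error $\max_{i,j}|\log c_{ij}^{(l)}-\log(x_i/x_j)|$ is the logarithm of
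\begin{equation*}
f_l(\bm x)=\max_{1\leq i,j\leq n}c_{ij}^{(l)}x_j/x_i.
\end{equation*}
Given a nonnegative matrix of constraints $\bm B=(b_{ij})$, the problem is
\begin{equation}
\min_{\bm x\in X_0}\ (f_1(\bm x),\ldots,f_m(\bm x)),
\qquad
X_0=\{\bm x>\bm 0:\ b_{ij}x_j\leq x_i\text{ for all }i,j\}.
\label{P-main}
\end{equation}
From now on, the matrices $\bm C_l$ need only be nonnegative.

\subsection{Principles of Optimality}

All three principles examined in \cite{K24} narrow the feasible set in steps. For nonempty sets $I_0,\ldots,I_{r-1}\subseteq\{1,\ldots,m\}$, put
\begin{equation}
X_s=\arg\min_{\bm x\in X_{s-1}}\ \max_{l\in I_{s-1}}f_l(\bm x),
\qquad s=1,\ldots,r.
\label{E-steps}
\end{equation}
The solution set is $X_r$, and the principles differ only in the index sets.
\begin{itemize}
\item \emph{Max-ordering} takes $r=1$ and $I_0=\{1,\ldots,m\}$.
\item \emph{Lexicographic ordering} takes $r=m$ and $I_{s-1}=\{s\}$.
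\item \emph{Lexicographic max-ordering} starts from $I_0=\{1,\ldots,m\}$. The set $I_s$ consists of those $l\in I_{s-1}$ for which the minimum of $f_l$ over $X_s$ is below the optimal value of step $s$. The procedure ends when $I_r=\emptyset$.
\end{itemize}

\subsection{Best and Worst Differentiating Solutions}

A vector in $X_r$ is \emph{best} (\emph{worst}) \emph{differentiating} if it maximizes (minimizes) over $X_r$ the multiplicative Hilbert seminorm
\begin{equation*}
H(\bm x)=\max_i x_i\big/\min_i x_i.
\end{equation*}
Both $X_r$ and $H$ are invariant under positive scaling, so we may assume that $\bm x$ is \emph{normalized} by $\max_i x_i=1$. We seek the minimal normalized best solutions and the maximal normalized worst solution in the componentwise order. Note that for positive normalized vectors,
\begin{equation}
\bm x\leq\bm y\quad\text{implies}\quad H(\bm x)\geq H(\bm y).
\label{I-monotone}
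\end{equation}

\section{Algebraic Notation and a Preliminary Result}
\label{S-prelim}

\subsection{Matrices and Walks}

We work on the nonnegative reals $\mathbb R_+$ with addition $\oplus=\max$ and ordinary multiplication, and extend these operations to matrices by the usual rules. All matrices are of order $n$. We write $\bm I$ for the identity matrix, $\bm 1$ for the vector of ones, and $\|\cdot\|$ for the largest entry. For a positive vector or matrix, the superscript ``$-$'' means transposition with inversion of each entry. Thus $f_l(\bm x)=\bm x^-\bm C_l\bm x$ and $H(\bm x)=\|\bm x\|\|\bm x^-\|$, and the constraints read $\bm B\bm x\leq\bm x$.

With $\tr\bm D=\max_i d_{ii}$, the trace function, the spectral radius and the Kleene star of a matrix $\bm D$ are
\begin{equation*}
\Tr(\bm D)=\bigoplus_{k=1}^{n}\tr\bm D^k,
\qquad
\lambda(\bm D)=\bigoplus_{k=1}^{n}\tr^{1/k}(\bm D^k),
\qquad
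\bm D^\ast=\bigoplus_{k=0}^{n-1}\bm D^k.
\end{equation*}

A \emph{walk} of length $p$ is a sequence of arcs $(v_0,v_1),\ldots,(v_{p-1},v_p)$ on the nodes $1,\ldots,n$. It is \emph{closed} if $v_p=v_0$. Let each arc $(i,j)$ be labeled by a matrix and carry the $(i,j)$ entry of that matrix. The \emph{weight} of the walk is the product of these entries, and is $1$ if $p=0$. By the definition of the matrix product, the $(i,j)$ entry of $\bm M_1\cdots\bm M_p$ is the largest weight of a walk from $i$ to $j$ with successive labels $\bm M_1,\ldots,\bm M_p$. In particular, $\Tr(\bm D)\leq1$ means that every closed walk of length at most $n$ labeled by $\bm D$ has weight at most $1$.

\subsection{Vector Inequality}

The set
\begin{equation*}
K(\bm D)=\{\bm x\in\mathbb R_+^n:\ \bm D\bm x\leq\bm x\}
\end{equation*}
is closed under $\oplus$ and multiplication by scalars. The next standard statement gives the extremal property mentioned in the introduction.

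\begin{lemma}
\label{L-star}
Let $\Tr(\bm D)\leq1$, and let $\bm G=\bm D^\ast$ have columns $\bm g_j=(g_{ij})$. Then, for each $j$, we have $\bm g_j\in K(\bm D)$, $g_{jj}=1$, and
\begin{equation}
x_j\bm g_j\leq\bm x
\qquad\text{for all }\bm x\in K(\bm D).
\label{I-least}
\end{equation}
Consequently, $\bm G\bm u\in K(\bm D)$ for all $\bm u\in\mathbb R_+^n$, and $\bm G\bm x=\bm x$ for all $\bm x\in K(\bm D)$.
\end{lemma}

\begin{proof}
A walk of length $n$ labeled by $\bm D$ visits some node twice. Deleting the part between these visits shortens the walk without lowering its weight. Hence $\bm D^n\leq\bm G$, and so $\bm D\bm G\leq\bm G$, that is, $\bm g_j\in K(\bm D)$. The equality $g_{jj}=1$ follows from $\bm D^0=\bm I$ and $\Tr(\bm D)\leq1$. If $\bm D\bm x\leq\bm x$, then $\bm D^k\bm x\leq\bm x$ for all $k$, with equality for $k=0$. Thus $\bm x=\bm G\bm x=\bigoplus_jx_j\bm g_j$, which gives \eqref{I-least}.
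\end{proof}

\section{Tropical Optimization Problems}
\label{S-opt}

\subsection{Conjugate Quadratic Problem}

Each step of \eqref{E-steps} will be a problem of the form
\begin{equation}
\min_{\bm x>\bm 0}\ \bm x^-\bm A\bm x
\qquad\text{s.t.}\quad\bm B\bm x\leq\bm x.
\label{P-step}
\end{equation}
The expression for its optimal value in \cite{K15,K24} is
\begin{equation}
\Theta(\bm A,\bm B)=\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_1+\cdots+i_k\leq n-k}
\tr^{1/k}(\bm A\bm B^{i_1}\cdots\bm A\bm B^{i_k}),
\label{E-Theta}
\end{equation}
where $i_1,\ldots,i_k$ are nonnegative integers. The products here are all the products of at most $n$ factors $\bm A$ and $\bm B$ that begin with $\bm A$. Since a closed walk can be read starting from any of its arcs,
\begin{equation}
\Theta(\bm A,\bm B)=\max\ \omega^{1/k}.
\label{E-walk}
\end{equation}
This maximum runs over closed walks of length at most $n$ with $k\geq1$ arcs labeled $\bm A$ and the rest labeled $\bm B$, and $\omega$ is the weight of the walk.

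\begin{lemma}
\label{L-step}
Let $\lambda(\bm A)>0$ and $\Tr(\bm B)\leq1$. Put $\theta=\Theta(\bm A,\bm B)$ and $\bm D=\theta^{-1}\bm A\oplus\bm B$. Then $\Tr(\bm D)\leq1$, the minimum in \eqref{P-step} is $\theta$, and the minimizers are the positive vectors in $K(\bm D)$. Moreover, there is a pair $(i,j)$ such that $a_{ij}x_j/x_i=\theta$ for all minimizers $\bm x$.
\end{lemma}

\begin{proof}
Note that $\theta\geq\lambda(\bm A)>0$. Each entry of $\bm D$ is the corresponding entry of $\theta^{-1}\bm A$ or of $\bm B$. A closed walk of length at most $n$ labeled by $\bm D$ therefore has weight $\theta^{-k}\omega$, where $\omega$ is its weight with some $k$ arcs labeled $\bm A$ and the rest $\bm B$. This is at most $1$, by \eqref{E-walk} if $k\geq1$ and by $\Tr(\bm B)\leq1$ if $k=0$. Thus $\Tr(\bm D)\leq1$.

A positive vector $\bm x$ lies in $K(\bm D)$ exactly when it is feasible and $\bm x^-\bm A\bm x\leq\theta$. By Lemma~\ref{L-star}, one such vector is $\bm D^\ast\bm 1$.

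Now fix a walk that attains the maximum in \eqref{E-walk}, and let $\bm x$ be feasible. Multiply the entry on each arc $(i,j)$ by $x_j/x_i$. The product is still $\theta^k$ because the walk is closed, and each factor $b_{ij}x_j/x_i$ is at most $1$. Hence
\begin{equation*}
\theta^k\leq\prod_{\text{arcs }(i,j)\text{ labeled }\bm A}a_{ij}x_j/x_i\leq(\bm x^-\bm A\bm x)^k,
\end{equation*}
so the minimum is $\theta$. At a minimizer, none of these $k$ factors exceeds $\theta$, and so each equals $\theta$.
\end{proof}

\subsection{Bounds on Normalized Solutions}

The following bound serves for both the maximization and the minimization of the Hilbert seminorm.

\begin{lemma}
\label{L-bounds}
Under the conditions of Lemma~\ref{L-star}, the vectors
\begin{equation*}
\bm h_j=\bm g_j\|\bm g_j\|^{-1},
\qquad
\bm w=(\bm 1^T\bm G)^-=(\|\bm g_1\|^{-1},\ldots,\|\bm g_n\|^{-1})^T
\end{equation*}
are normalized and lie in $K(\bm D)$. Every normalized $\bm x\in K(\bm D)$ satisfies
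\begin{equation}
\bm h_k=\bm g_k\leq\bm x\leq\bm w,
\label{I-bounds}
\end{equation}
where $k$ is any index with $x_k=1$.
\end{lemma}

\begin{proof}
Taking $j=k$ in \eqref{I-least} gives $\bm g_k\leq\bm x$, and then $\|\bm g_k\|=1$ because $g_{kk}=1$. Taking norms in \eqref{I-least} gives $x_j\|\bm g_j\|\leq1$ for all $j$, that is, $\bm x\leq\bm w$.

The vectors $\bm h_j$ and their sum $\bm v=\bm h_1\oplus\cdots\oplus\bm h_n$ are normalized and lie in $K(\bm D)$, so $\bm v\leq\bm w$. Since component $j$ of $\bm h_j$ is $w_j$, we have $\bm v=\bm w$.
\end{proof}

\section{Solution of the Multicriteria Problems}
\label{S-solution}

\subsection{General Solution}

We can now prove the main result, for any choice of the index sets.

\begin{theorem}
\label{T-main}
Let $\bm C_1,\ldots,\bm C_m$ be nonnegative matrices with nonzero spectral radii, and let $\Tr(\bm B)\leq1$. Starting from $\bm B_0=\bm B$, define for $s=1,\ldots,r$
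\begin{equation*}
\bm A_s=\bigoplus_{l\in I_{s-1}}\bm C_l,
\qquad
\theta_s=\Theta(\bm A_s,\bm B_{s-1}),
\qquad
\bm B_s=\theta_s^{-1}\bm A_s\oplus\bm B_{s-1}.
\end{equation*}
Then $\theta_s$ is the optimal value of step $s$ in \eqref{E-steps}, and
\begin{equation}
\min_{\bm x\in X_s}f_l(\bm x)=\Theta(\bm C_l,\bm B_s),
\qquad l=1,\ldots,m.
\label{E-single}
\end{equation}
The matrix $\bm G=\bm B_r^\ast$ with columns $\bm g_j$ has the following properties.
\begin{enumerate}
\item[(i)]
The set $X_r$ consists of all positive vectors of the form $\bm G\bm u$ with $\bm u\in\mathbb R_+^n$. If $\bm G$ is positive, as it is for pairwise comparison matrices, then $X_r=\{\bm G\bm u:\bm u\neq\bm 0\}$.
\item[(ii)]
If $\bm G$ is positive, then the maximum of $H$ on $X_r$ is $\|\bm G\bm G^-\|$. It is attained at the vectors
\begin{equation}
\bm x^{\textup{best}}=\bm g_k\|\bm g_k\|^{-1},
\qquad
k\in\arg\max_{1\leq j\leq n}\|\bm g_j\|\|\bm g_j^-\|,
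\label{E-best}
\end{equation}
and every normalized best differentiating solution is greater than or equal to one of them. Hence the minimal such solutions are exactly the minimal vectors in \eqref{E-best}, and a least one exists if and only if \eqref{E-best} has a least vector. If $\bm G$ has a zero entry, then $H$ is unbounded on $X_r$.
\item[(iii)]
The minimum of $H$ on $X_r$ is $\|\bm G\|$, and the greatest normalized worst differentiating solution is
\begin{equation*}
\bm x^{\textup{worst}}=(\bm 1^T\bm G)^-.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
The objective of step $s$ is $\bm x^-\bm A_s\bm x$, and $\lambda(\bm A_s)\geq\lambda(\bm C_l)>0$ for $l\in I_{s-1}$. By induction on $s$, Lemma~\ref{L-step} shows that the optimal value is $\theta_s$, that $\Tr(\bm B_s)\leq1$, and that $X_s$ is the set of positive vectors in $K(\bm B_s)$. The same lemma applied to $\bm C_l$ and $\bm B_s$ gives \eqref{E-single}.

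(i) The description of $X_r$ follows from Lemma~\ref{L-star} with $\bm D=\bm B_r$. Since $\bm G\geq\bm B_r\geq\theta_1^{-1}\bm A_1$, the matrix $\bm G$ is positive whenever the $\bm C_l$ are.

(ii) If $\bm G$ is positive, all the vectors $\bm h_j$ of Lemma~\ref{L-bounds} lie in $X_r$. By \eqref{I-bounds} and \eqref{I-monotone}, for each normalized $\bm x\in X_r$ there is a $k$ with $\bm h_k\leq\bm x$ and $H(\bm h_k)\geq H(\bm x)$. The maximum is therefore $\max_jH(\bm g_j)=\|\bm G\bm G^-\|$, and if $\bm x$ attains it, so does $\bm h_k$. If instead $g_{ij}=0$, then for $0<\varepsilon<1$ the vector $\bm g_j\oplus\varepsilon\bm w$ lies in $X_r$. Its component $j$ is $1$ and its component $i$ is at most $\varepsilon$, so $H$ is unbounded.

(iii) By Lemma~\ref{L-bounds}, the positive vector $\bm w$ is the greatest normalized vector in $X_r$. By \eqref{I-monotone} it minimizes $H$, and $H(\bm w)=\max_j\|\bm g_j\|=\|\bm G\|$.
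\end{proof}

\subsection{Max-Ordering and Lexicographic Ordering Solutions}

For max-ordering we have $r=1$ and $\bm A_1=\bm C_1\oplus\cdots\oplus\bm C_m$, which gives Theorem~9 of \cite{K24}. For lexicographic ordering we have $r=m$ and $\bm A_s=\bm C_s$, which gives Theorem~10.

\subsection{Lexicographic Max-Ordering Solution}

Applying Theorem~\ref{T-main} to the first $s$ steps, we obtain from \eqref{E-single} the rule
\begin{equation*}
I_s=\{l\in I_{s-1}:\ \theta_s>\theta_{sl}\},
\qquad
\theta_{sl}=\Theta(\bm C_l,\bm B_s).
\end{equation*}
To see that the procedure ends, take the pair $(i,j)$ that Lemma~\ref{L-step} provides at step $s$. The $(i,j)$ entry of $\bm A_s$ equals $c_{ij}^{(l)}$ for some $l\in I_{s-1}$. Then $f_l\geq\theta_s$ on $X_s$, and so $l\notin I_s$. Each step thus discards a criterion, and $r\leq m$. This proves Theorem~11 of \cite{K24}, in which $\bm B_m$ is to be read as $\bm B_r$ when the procedure ends early.

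\section{Illustrative Examples}
\label{S-examples}

\subsection{A Problem with Four Alternatives}

In the max-ordering problem of \cite[Section 7]{K24}, the only nonzero entry of $\bm B$ is $b_{34}=1$, and
\begin{equation*}
\bm A_1=\begin{pmatrix}
1&3&3&4\\
1/2&1&3&4\\
1/2&2&1&2\\
1&1/2&3&1
\end{pmatrix},
\qquad
\bm G=\begin{pmatrix}
1&1&4/3&4/3\\
4/9&1&4/3&4/3\\
1/3&2/3&1&1\\
1/3&2/3&1&1
\end{pmatrix}.
\end{equation*}
The arc $(4,3)$ labeled $\bm A_1$ and the arc $(3,4)$ labeled $\bm B$ form a closed walk with $k=1$ and weight $3$, so $\theta_1\geq3$. Inverting the column maxima of $\bm G$ gives $\bm x^{\textup{worst}}=(1,1,3/4,3/4)^T$, a feasible vector with objective value $3$. Hence $\theta_1=3$. The first column has the largest seminorm, so $\bm x^{\textup{best}}=(1,4/9,1/3,1/3)^T$.

\subsection{Necessity of the Two Corrections}

Let $n=2$ and $m=1$. First take $\bm C_1=\bm I$ and $\bm B=\bm 0$, which satisfy the hypotheses of Theorem~\ref{T-main}. Every positive vector is a solution, so $H$ has no maximum. Also $\bm G=\bm I$, so $\bm G\bm u$ need not be positive for $\bm u\neq\bm 0$. The positivity conditions in (i) and (ii) therefore cannot be omitted.

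Next take
\begin{equation*}
\bm C_1=\begin{pmatrix}1&2\\1/2&1\end{pmatrix},
\qquad
\bm B=\begin{pmatrix}0&0\\1&0\end{pmatrix},
\qquad\text{so that}\quad
\theta_1=2,
\quad
\bm B_1=\begin{pmatrix}1/2&1\\1&1/2\end{pmatrix}.
\end{equation*}
The function $f_1$ equals $2$ on $X_1$, in agreement with $\Theta(\bm C_1,\bm B_1)=2$. With the exponent $1/n$ in place of $1/k$, as printed in the formula for $\theta_{sl}$ in \cite{K24}, one would obtain $\sqrt2$.

\section{Conclusion}
\label{S-conclusion}

We have derived the three multicriteria solutions of \cite{K24} from two elementary observations. One closed walk certifies the optimal value of each step and identifies a criterion that cannot be improved further. The inequality $x_j\bm g_j\leq\bm x$ accounts for the rest. Its tropical sum over $j$ gives the parametric form of the solutions, the case $x_j=1$ gives the best differentiating vectors, and taking norms gives the worst one.

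The seminorm enters the choice of these vectors only through its monotonicity \eqref{I-monotone}. Any other nonincreasing function of the normalized ratings is therefore also minimized at $(\bm 1^T\bm G)^-$ and, for positive $\bm G$, maximized at a column of $\bm G$.

\end{document}
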